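# Preference-based reinforcement learning: the complexity of direct policy search for every partial order

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine for which preference relations direct policy search from pairwise comparisons is feasible. The goal is a local Condorcet winner: a policy, or a mixture of policies, that no nearby policy beats by a noticeable margin. For smooth policy spaces of dimension $d$ and fixed small accuracy, the partial orders on histories fall into three classes. With at most three grades, a single policy can be found with $O(d^2)$ rollouts. For every other partial order this takes $e^{\Omega(d)}$ rollouts, even if exact gradients are available. A mixture can still be found with $O(d^2)$ rollouts if the order has no arbitrarily long ladders, and takes $e^{\Omega(d)}$ rollouts otherwise. The classification rests on two theorems about arbitrary, possibly noisy, preferences. The cost of the search is governed by the longest transitive chain of lotteries. The number of policies that must be mixed is, within a factor of about two, the rank of the preference relation.

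**Keywords** Preference learning · Reinforcement learning · Evolutionary direct policy search · Condorcet winner · Query complexity

## 1 Introduction

Preference-based reinforcement learning replaces numerical rewards by comparisons between histories. Busa-Fekete et al. (2014) developed a direct policy search method for this setting, called PB-EDPS. They assume a partial order on histories, and prefer one policy to another if its rollouts win more often than they lose. An evolution strategy generates candidate policies, and a racing algorithm selects among them. Their analysis covers one selection step, and they leave the convergence of the whole search as an open problem.

The corresponding question for numerical rewards is well understood. A global optimum is out of reach in general. However, each local improvement raises the expected reward, so an approximately stationary policy is found in polynomial time. This argument fails for preferences, because the induced relation on policies has cycles even when the histories are totally ordered. One would like to know whether cycles merely call for a better algorithm, or whether they make the problem intrinsically harder.

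In this paper, we answer this question for every partial order.

| Order on histories | One policy | Mixture of policies |
|---|---|---|
| At most three grades | polynomial in $d$ | polynomial in $d$ |
| Any other order with bounded ladders | exponential | polynomial in $d$ |
| Unbounded ladders | exponential | exponential |

Thus win/draw/loss feedback behaves like a numerical reward. With four grades, neither PB-EDPS nor any other method that returns one policy has a subexponential convergence guarantee. Convergence is restored by returning a population, and we give an algorithm that achieves this for every order for which it is possible.

The next section introduces the setting. Sect. 3 states the main results and derives the classification. The algorithm is presented and analyzed in Sect. 4, and the lower bounds are proved in Sect. 5. Examples follow in Sect. 6, related work in Sect. 7, and open questions in Sect. 8.

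## 2 Preference-based direct policy search

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants whose values may change. Lower bounds are asserted for $d$ above an absolute constant.

### 2.1 Decision models

Let $\Xi$ be a measurable space of *outcomes*, such as the histories of an episodic Markov decision process (MDP). A *preference kernel* is a measurable function $A:\Xi^2\to[-1,1]$ with $A(x,y)=-A(y,x)$. Comparing $x$ with $y$ yields an independent random value in $\{-1,0,1\}$ with mean $A(x,y)$. A strict partial order $\succ$ has the kernel
$$A(x,y)=\mathbb I\{x\succ y\}-\mathbb I\{y\succ x\}.$$

Probability distributions on $\Xi$ are called *lotteries*. They are compared by the skew-symmetric bilinear form (Fishburn 1982)
$$u(p,q)=\iint A(x,y)\,dp(x)\,dq(y).$$
For a partial order, $u(p,q)>0$ is the relation $\gg$ used by PB-EDPS. A *decision model* consists of a kernel and a convex set $\mathcal P$ of admissible lotteries. Unless stated otherwise, all lotteries are admissible.

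An *instance* consists of a known compact convex set $\Theta\subset\mathbb R^d$ of policy parameters and unknown outcome distributions $\mathbf P_\theta\in\mathcal P$. These are defined on the set $\Theta^+$ of points within distance one of $\Theta$. We make one assumption.

- **(S)** For every measurable $g:\Xi\to[-1,1]$, the gradient of $\theta\mapsto\int g\,d\mathbf P_\theta$ exists, has norm at most one, and is 1-Lipschitz.

### 2.2 Local Condorcet winners

A *population* is a finitely supported distribution $\mu$ on $\Theta$, and its *size* is the cardinality of its support. It is executed by drawing one policy for the whole episode, so its outcome distribution is $\mathbf P_\mu=\sum_\theta\mu(\theta)\mathbf P_\theta$. We write $u(\theta,\mu)$ for $u(\mathbf P_\theta,\mathbf P_\mu)$, and $\nabla u(\theta,\mu)$ for its gradient in the first argument.

**Definition 1** Let $0<\epsilon\le1$. A population $\mu$ is a *local Condorcet winner* with accuracy $\epsilon$, or *$\epsilon$-stable* for short, if $u(\theta',\mu)\le2\epsilon^2$ for every $\theta'\in\Theta$ within distance $\epsilon$ of the support of $\mu$.

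Every Condorcet winner, randomized or not, is $\epsilon$-stable. For a return function $V:\Xi\to[-1,1]$ and the *value-based* kernel $A(x,y)=(V(x)-V(y))/2$, stability of a single policy amounts to approximate stationarity.

A stable single policy always exists. Indeed, $\nabla u(\theta,\theta)$ is continuous by (S). Brouwer's theorem, applied to the projection of $\theta+\nabla u(\theta,\theta)$ onto $\Theta$, gives a point with $\langle\nabla u(\theta,\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta$. At this point, $u(\theta',\theta)\le|\theta'-\theta|^2/2$.

A *query* compares independent rollouts of two policies from $\Theta^+$. Each policy in the output also counts as a query. Let $Q_k(d,\epsilon)$ be the least number of queries with which some algorithm, on every instance of dimension $d$, returns an $\epsilon$-stable population of size at most $k$ with probability at least $2/3$. We write $Q_\infty$ if the size is unrestricted.

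Our lower bounds hold for a stronger oracle, which reveals $\mathbf P_\theta$ and its derivatives exactly. They therefore also cover methods that observe and reuse rollouts, as racing algorithms do.

## 3 The complexity of a decision model

In Sect. 3.1, we state two results for general decision models. In Sect. 3.2, we apply them to partial orders.

### 3.1 Height and rank

**Definition 2** An *$\eta$-chain* is a sequence $q_1,\dots,q_n\in\mathcal P$ with $u(q_j,q_i)\ge\eta$ for all $i<j$. The *height* $H(\eta)$ is the supremum of the lengths of $\eta$-chains. The *rank* $r$ is the dimension of the span of the functions $A(x,\cdot)$, $x\in\Xi$.

Neither quantity depends on the MDP or the policy space. The height determines the cost of the search, up to polynomial changes in the cost and the accuracy.

**Theorem 3** *For every decision model,*
$$\min\big\{c\,\epsilon\,H(C\epsilon^{1/8}),\ e^{cd}\big\}\ \le\ Q_\infty(d,\epsilon)\ \le\ \widetilde O\big(d^2\epsilon^{-12}H(\epsilon^2/4)^2\big),$$
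*where $\widetilde O$ hides factors polylogarithmic in $1/\epsilon$ and the height.*

The rank determines how large the population has to be.

**Theorem 4** *Suppose that all lotteries are admissible.*

*(a) If $r\ge2k+2$, there is $\epsilon_0>0$, depending only on $A$ and $k$, such that $Q_k(d,\epsilon)\ge e^{cd}$ for all $\epsilon\le\epsilon_0$. For partial orders, $\epsilon_0$ depends only on $k$.*

*(b) If $0<r<\infty$, then $H(\eta)\le(1+2/\eta)^r$ and $Q_{r+1}(d,\epsilon)\le d^2(2/\epsilon)^{O(r^2)}$.*

The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5.

### 3.2 The classification of partial orders

**Definition 5** A partial order *has at most three grades* if, after deleting the outcomes that are comparable to no other, there is a map $g$ into $\{1,2,3\}$ with $x\succ y\iff g(x)>g(y)$. A *ladder* of length $L$ consists of outcomes $x_1,\dots,x_L,y_1,\dots,y_L$ with $x_i\succ y_j\iff j\le i$.

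**Theorem 6** *There is an absolute constant $\epsilon_0>0$ such that the following holds for every partial order.*

*(I) If it has at most three grades, then $Q_1(d,\epsilon)=\widetilde O(d^2\epsilon^{-6})$.*

*(II) If it is not of type (I) and its ladders have length at most $L$, then $Q_1(d,\epsilon)\ge e^{cd}$ for $\epsilon\le\epsilon_0$, whereas $Q_\infty(d,\epsilon)\le C_{L,\epsilon}\,d^2$ for every $\epsilon$.*

*(III) If it has arbitrarily long ladders, then $Q_\infty(d,\epsilon)\ge e^{cd}$ for $\epsilon\le\epsilon_0$.*

We need to translate the two order-theoretic conditions into rank and height.

**Proposition 7** *A partial order that is not of type (I) has rank at least four.*

*Proof* Delete the outcomes comparable to no other. It suffices to find four outcomes with nonzero Pfaffian
$$A(x,y)A(z,w)-A(x,z)A(y,w)+A(x,w)A(y,z).$$
If incomparability is an equivalence relation, its classes are totally ordered, and there are at least four of them. Any $x\succ y\succ z\succ w$ has Pfaffian 1. Otherwise, there are comparable $x,y$ and an outcome $z$ incomparable to both. Choosing $w$ comparable to $z$ gives the Pfaffian $\pm1$. □

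The next proof uses two facts about a class of binary functions of Littlestone dimension $D$.

- If $D\ge1$, the class contains functions $g_i$ and points $y_j$, with $1\le i,j\le\lfloor\log_2D\rfloor$, such that $g_i(y_j)=\mathbb I\{j\le i\}$ (Alon et al. 2019, Theorem 3, after Shelah and Hodges).
- For every $n$, there are at most $(n+1)^D$ online predictors such that, on any sequence $y_1,\dots,y_n$, each function of the class is reproduced by one of them. The prediction at time $t$ depends only on $y_1,\dots,y_t$ (Ben-David et al. 2009).

**Proposition 8** *If there are arbitrarily long ladders, then $H(1/4)=\infty$. If ladders have length at most $L$, then $H(\eta)$ is bounded in terms of $L$ and $\eta$.*

*Proof* By Ramsey's theorem, a sufficiently long ladder has a subladder of any prescribed length on which $A(x_j,x_i)$ and $A(y_j,y_i)$ are constant for $i<j$. If either constant is nonzero, the corresponding point masses form a 1-chain in one of the two directions. Otherwise, the lotteries $q_i=(\delta_{x_i}+\delta_{y_i})/2$ satisfy
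$$4u(q_j,q_i)=A(x_j,y_i)+A(y_j,x_i)\ge1\qquad(i<j).$$

The second claim is a variant of a bound of Assos et al. (2023). The classes $\{\mathbb I\{x\succ\cdot\}\}_x$ and $\{\mathbb I\{\cdot\succ x\}\}_x$ have Littlestone dimension at most $D=2^{L+1}$. Take an $\eta$-chain of length $2^{n+1}-1$. Passing to empirical distributions of large samples gives an $\eta/2$-chain of finitely supported lotteries. Arrange it in a complete binary search tree.

Descend from the root. At step $t$, draw $y_t$ from the current lottery, and then move right or left according to an independent uniform sign $\xi_t$. Finally, draw $x$ from the lottery at the leaf. The chain property gives
$$\mathbb E\sum_{t=1}^n\xi_tA(x,y_t)\ge\eta n/2.$$
Each of the two indicators in $A$ contributes at most the maximum of $(n+1)^D$ martingales with increments in $[-1,1]$. The expectation is therefore at most $2\sqrt{2nD\ln(n+1)}$. Hence $n/\ln(n+1)\le32D/\eta^2$, which bounds $n$. □

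*Proof of Theorem 6* Part (I) is Proposition 10 below. The lower bound in (II) follows from Proposition 7 and Theorem 4(a) with $k=1$. The remaining claims follow from Proposition 8 and Theorem 3. □

## 4 A convergent search algorithm

Section 4.1 describes how a population is tested against its mutations, and Sect. 4.2 treats orders with three grades. The general algorithm is given in Sect. 4.3 and analyzed in Sect. 4.4.

### 4.1 Finding a challenger

Define the score
$$J(\mu)=\max\big\{u(\theta,\mu)+\langle\nabla u(\theta,\mu),\theta'-\theta\rangle:\ \theta\in\operatorname{supp}\mu,\ \theta'\in\Theta,\ |\theta'-\theta|\le\epsilon\big\}.$$
By (S), each expression in this maximum is within $\epsilon^2/2$ of $u(\theta',\mu)$. Thus $J(\mu)\le1.5\epsilon^2$ implies that $\mu$ is $\epsilon$-stable.

**Lemma 9** *For a population of size $n$, a procedure* Challenge$(\mu)$ *with $O(nd^2\epsilon^{-4}\log(2n/\delta))$ queries returns a number $\widehat J$ and a policy $\theta'\in\Theta$ such that, with probability at least $1-\delta$,*
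$$|\widehat J-J(\mu)|\le0.05\epsilon^2\qquad\text{and}\qquad u(\theta',\mu)\ge\widehat J-0.55\epsilon^2.$$

*Proof* For each $\theta$ in the support, estimate $u(\theta,\mu)$ to within $\epsilon^2/40$ by averaging comparisons. To estimate the gradient, let $h=\epsilon/80$, draw $U$ uniformly from the unit sphere, and let $Y$ be the result of comparing $\theta+hU$ with $\mu$. The mean of $(d/h)YU$ is the average of $\nabla u(\cdot,\mu)$ over the ball of radius $h$ around $\theta$ (Flaxman et al. 2005). It is therefore within $h$ of $\nabla u(\theta,\mu)$.

The vector $(d/h)YU$ has norm at most $d/h$. By Hoeffding's inequality for vectors (Pinelis 1994), $O(d^2\epsilon^{-4}\log(2n/\delta))$ samples give the gradient to within $\epsilon/40$. Every expression in the definition of $J$ is now known to within $\epsilon^2/20$. Return the estimated maximum and the corresponding $\theta'$. □

We say that $\mu$ *passes* if $\widehat J\le1.05\epsilon^2$. If the estimates are accurate, a population that passes has $J(\mu)\le1.1\epsilon^2$, and one that fails is beaten by its challenger with margin at least $\epsilon^2/2$. We give the $j$-th estimation call failure probability $\delta/(2j^2)$, and argue on the event that all calls are accurate.

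### 4.2 Hill climbing

**Proposition 10** *For an order with at most three grades, and for a value-based kernel, $Q_1(d,\epsilon)=\widetilde O(d^2\epsilon^{-6})$.*

*Proof* Replace the current policy by its challenger until it passes. In the value-based case, each replacement raises the expected return by at least $\epsilon^2$.

In the graded case, assign the vectors $(1,0),(1,1),(0,1)$ to the grades $1,2,3$, and $(0,0)$ to the deleted outcomes. Let $\phi(\theta)\in[0,1]^2$ be the expected vector and $\alpha(\theta)\in[0,\pi/2]$ its polar angle. Then
$$u(\theta',\theta)=\phi_2(\theta')\phi_1(\theta)-\phi_1(\theta')\phi_2(\theta)=|\phi(\theta')|\,|\phi(\theta)|\sin\big(\alpha(\theta')-\alpha(\theta)\big).$$
Each replacement raises the angle by at least $\epsilon^2/4$. In both cases there are $O(\epsilon^{-2})$ replacements. □

### 4.3 Search with an archive of champions

In general, a challenger may lose to an earlier policy, and hill climbing may cycle. Algorithm 1 therefore keeps an archive of populations, called *champions*. In each generation, it defends mixtures of the champions against their mutations, reweighting them multiplicatively (Freund and Schapire 1999). If every defence fails, the challengers together form a new champion.

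**Algorithm 1** ChampionSearch$(\epsilon)$

1. Let $\nu_1$ be an arbitrary single policy.
2. **For** $k=1,2,\dots$
   1. Set $T=\lceil128\epsilon^{-4}\ln(k+1)\rceil$ and $\lambda=\sqrt{2\ln k/T}$. Let $w_1$ be uniform on $\{1,\dots,k\}$.
   2. **For** $t=1,\dots,T$
      - Set $\mu_t=\sum_iw_t(i)\nu_i$ and call Challenge$(\mu_t)$.
      - **If** $\mu_t$ passes, **return** it. Otherwise, let $\theta_t$ be the challenger.
      - For each $i\le k$, obtain an estimate $\ell_t(i)\in[-1,1]$ of $u(\theta_t,\nu_i)$ with error at most $\epsilon^2/16$.
      - Set $w_{t+1}(i)\propto w_t(i)e^{-\lambda\ell_t(i)}$.
   3. Let $\nu_{k+1}$ be the uniform mixture of $\theta_1,\dots,\theta_T$.

The algorithm needs no knowledge of the kernel, its rank or its height.

### 4.4 Analysis of the algorithm

*Proof of the upper bound in Theorem 3* Any returned population is stable. Suppose that generation $k$ is completed. The regret bound for exponential weights (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) gives, for every $i\le k$,
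$$\frac1T\sum_t\ell_t(i)\ge\frac1T\sum_t\langle w_t,\ell_t\rangle-\sqrt{\frac{2\ln k}{T}}.$$
Since $u(\theta_t,\mu_t)\ge\epsilon^2/2$ for all $t$, it follows that
$$u(\nu_{k+1},\nu_i)\ge\frac{\epsilon^2}2-2\cdot\frac{\epsilon^2}{16}-\frac{\epsilon^2}8=\frac{\epsilon^2}4.$$
The outcome distributions of the champions lie in $\mathcal P$ by convexity, so they form an $\epsilon^2/4$-chain. There are thus at most $H=H(\epsilon^2/4)$ generations. Each makes $\widetilde O(\epsilon^{-4})$ calls to Challenge, on populations of size $\widetilde O(H\epsilon^{-4})$. These calls dominate the cost, and Lemma 9 gives the bound. □

*Proof of Theorem 4(b)* The functions $y\mapsto u(q,\delta_y)$ lie in the unit ball of an $r$-dimensional space with the supremum norm. Along an $\eta$-chain they are $\eta$-separated, because $u(q_j,q_i)-u(q_i,q_i)\ge\eta$. Comparing volumes gives $H(\eta)\le(1+2/\eta)^r$.

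Algorithm 1 therefore returns a population $\mu$ of size $(2/\epsilon)^{O(r)}$ with $J(\mu)\le1.1\epsilon^2$. By Carathéodory's theorem, some population $\mu'$ on at most $r+1$ of its members satisfies $u(\cdot,\mu')=u(\cdot,\mu)$. Hence $J(\mu')\le J(\mu)$. By (S), changing the weights of $\mu'$ by $\epsilon^2/20$ in the $\ell_1$ norm raises its score by at most $0.1\epsilon^2$.

Now call Challenge on all populations with at most $r+1$ members of $\mu$ and weights in a grid of this precision. There are $(2/\epsilon)^{O(r^2)}$ of them. At least one has $\widehat J\le1.25\epsilon^2$, and any such population is stable. □

## 5 Lower bounds

Both lower bounds use a bounded function $f$ that is nearly stationary only along two exponentially long hidden tracks. A small perturbation of the outcome distributions pushes every admissible population forward along the tracks. To find a stable population, the learner has to reach their far end.

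### 5.1 A hidden path

Let $\Theta=\{x\in\mathbb R^{d-1}:|x|\le10\}\times[0,1]$, and define
$$\operatorname{gap}(\theta,v)=\max_{\theta'\in\Theta}\langle v,\theta'-\theta\rangle\ge0.$$
This is positively homogeneous and 21-Lipschitz in $v$.

**Lemma 11** *Let $1\le T\le e^{cd}$ be an integer and $N=5T+5$. There are random functions $f,a,\sigma$ on $\Theta^+$, with $0\le a\le1$ and $|\sigma|\le N$, random sets $K,E\subseteq\Theta$, and a nondecreasing function $F$, with the following properties.*

*(i) Let $\varphi$ be any $C^2$ function on $[-N,N]$ with $|\varphi|,|\varphi'|,|\varphi''|\le1$. The values and gradients of $f$ and $a\,\varphi(\sigma)$ are bounded by $C$, and the gradients are $C$-Lipschitz.*

*(ii) On $\Theta\setminus(K\cup E)$, we have $\operatorname{gap}(\theta,\nabla f)\ge c$.*

*(iii) Near every $\theta\in K$, the function $\sigma$ is smooth and $a=1$. For every $y\in\mathbb R$, the number $g=\operatorname{gap}(\theta,\nabla f+y\nabla\sigma)$ satisfies*
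$$y\le Cg\qquad\text{and}\qquad|f(\theta)-F(\sigma(\theta))|\le Cg.$$

*(iv) Any algorithm that adaptively queries $T$ points, and learns the germs of $f,a,\sigma$ at each, queries a point of $E$ with probability at most $1/4$.*

Here $K$ is a neighbourhood of the tracks, $\sigma$ the position along them, and $E$ their far end. The proof is in Appendix 9.1. By (iv), a lower bound of order $T$ follows once we construct, from $f,a,\sigma$, an instance in which every acceptable output has a member in $E$.

We record a consequence of stability. Let $\mu$ be $\epsilon$-stable and $\theta\in\operatorname{supp}\mu$. Moving a fraction $\epsilon/21$ of the way toward the point attaining the gap shows that
$$u(\theta,\mu)+\frac\epsilon{21}\operatorname{gap}\big(\theta,\nabla u(\theta,\mu)\big)\le\frac52\epsilon^2.$$
The mean of $u(\theta,\mu)$ under $\mu$ is zero. Hence the mean gap is $O(\epsilon)$ and the mean of $|u(\theta,\mu)|$ is $O(\epsilon^2)$. Put $\tau=\sqrt\epsilon$ and
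$$G=\big\{\theta\in\operatorname{supp}\mu:\ \operatorname{gap}(\theta,\nabla u(\theta,\mu))\le\tau,\ |u(\theta,\mu)|\le\tau\big\}.$$
Markov's inequality gives
$$\mu(G)\ge1-C\tau.\tag{1}$$

### 5.2 Small populations

*Proof of Theorem 4(a)* A skew-symmetric matrix of rank at least $2k+2$ has a nonsingular principal submatrix of that order. Restrict attention to the corresponding outcomes, so that $u$ is a symplectic form on $\mathbb R^{2k+2}$. Let $q_0$ be the uniform lottery and $V$ the hyperplane of vectors with sum zero.

The $u$-orthogonal complement of $V$ is a line in $V$. By nondegeneracy, it has a generator $e_0$ with $u(e_0,q_0)=1$. The orthogonal complement of $e_0$ and $q_0$ is a symplectic subspace of $V$. Choose a basis $e_1,e_1',\dots,e_k,e_k'$ of it with $u(e_j,e_j')=1$, such that vectors with different indices are orthogonal.

Put $\beta_j=1/j-1/(k+1)$ and define
$$\mathbf P_\theta=q_0+\kappa f e_0+\kappa^2a\sum_{j=1}^k\sqrt{\beta_j}\,\big(\sin(j\sigma)\,e_j+\cos(j\sigma)\,e_j'\big),$$
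where $f,a,\sigma$ are evaluated at $\theta$. Let $\kappa>0$ be small in terms of $k$ and the submatrix. By (i), these are lotteries satisfying (S). With $h(t)=\sum_j\beta_j\sin(jt)$, we obtain
$$\nabla u(\theta,\mu)=\kappa\big(\nabla f+\kappa^3\nabla(a\,\varphi(\sigma))\big),\qquad\varphi(t)=\sum_{\theta'}\mu(\theta')a(\theta')\,h(t-\sigma(\theta')).$$

Suppose that $\mu$ is $\epsilon$-stable, has size at most $k$, and has no member in $E$. If first $\kappa$ and then $\epsilon$ are small enough, (i) and (ii) imply $G\subseteq K$. By (iii),
$$\varphi'(\sigma(\theta))\le C\tau/\kappa^4\qquad(\theta\in G).\tag{2}$$

On the other hand, $1+2h'$ is the Fejér kernel, which is nonnegative and equals $k+1$ at zero. Let $p=\mu(G)$. Since $a=1$ on $G$ and $|h'|\le k$,
$$\sum_{\theta\in G}\mu(\theta)\varphi'(\sigma(\theta))\ \ge\ \frac12\Big((k+1)\sum_{\theta\in G}\mu(\theta)^2-p^2\Big)-k(1-p)\ \ge\ \frac{p^2}{2k}-k(1-p).$$
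The last step uses $|G|\le k$. For small $\epsilon$, this contradicts (1) and (2).

The theorem follows from (iv). For partial orders, only finitely many submatrices of order $2k+2$ are possible, so $\epsilon_0$ depends only on $k$. □

### 5.3 Long chains

*Proof of the lower bound in Theorem 3* Let $\eta=C_1\epsilon^{1/8}$, where $C_1$ is a large absolute constant chosen last. Since $Q_\infty\ge1$, we may assume that $\epsilon H(\eta)$ is large. In particular, $\eta\le1$.

*The instance.* Take an $\eta$-chain of length $n$, with first element $q_\bot$ and last element $q_\top$. By the pigeonhole principle, at least $\epsilon(n-2)/4$ of the other elements agree to within $\tau$ in both $u(\cdot,q_\bot)$ and $u(\cdot,q_\top)$. We can therefore choose such a subchain $q_{-N-3},\dots,q_{N+3}$ with $N=5T+5$ and $T$ of order $\min\{\epsilon H(\eta),e^{cd}\}$.

Let $M$ be the centred cubic B-spline. It is $C^2$, log-concave and supported on $[-2,2]$, and it satisfies $\sum_iM(t-i)=1$ and $\sum_iiM(t-i)=t$. Interpolate the subchain by
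$$p(t)=\sum_iM(t-i)\,q_i,\qquad|t|\le N+1.$$
For $s<t$ and $i<j$, log-concavity gives
$$D_{ij}:=M(t-j)M(s-i)-M(t-i)M(s-j)\ge0.$$
Moreover, $\sum_{i<j}(j-i)D_{ij}=t-s$, and $D_{ij}=0$ unless $j-i\le t-s+4$. Consequently,
$$u(p(t),p(s))=\sum_{i<j}D_{ij}\,u(q_j,q_i)\ge\eta\,\frac{t-s}{t-s+4}.\tag{3}$$

Let $\bar q=(q_\bot+q_\top)/2$, let $\kappa$ be a small absolute constant, and put $\beta=\kappa^2\eta$. Define
$$\mathbf P_\theta=\bar q+\kappa f\,(q_\top-q_\bot)+\beta a\,\big(p(\sigma)-\bar q\big).$$
This is a convex combination of elements of the chain, so it belongs to $\mathcal P$. It satisfies (S) by (i).

*Stable populations lie on the tracks.* Suppose that $\mu$ is $\epsilon$-stable and has no member in $E$. As a function of $\theta$,
$$u(\theta,\mu)=\text{const}+\kappa\alpha f+\beta a\,\varphi(\sigma),$$
where $\alpha=u(q_\top-q_\bot,\mathbf P_\mu)$ and $\varphi(t)=u(p(t)-\bar q,\mathbf P_\mu)$. Every element $q$ of the chain satisfies $u(q_\top-q_\bot,q)\ge\eta$, so $\alpha\ge\eta$.

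For $\theta\in G$, it follows that $\operatorname{gap}(\theta,\nabla f)\le\tau/(\kappa\eta)+C\kappa$. For small $\kappa$ and large $C_1$, property (ii) gives $G\subseteq K$, and (1) gives $\mu(G)\ge1/2$. Applying (iii) with $y=\beta\varphi'(\sigma)/(\kappa\alpha)$ yields
$$\beta\varphi'(\sigma)\le C\tau,\qquad\kappa\alpha\,|f-F(\sigma)|\le C\tau\qquad\text{on }G.\tag{4}$$

*The foremost member cannot be stable.* Define
$$\psi(t)=\sum_{\theta\in G}\mu(\theta)\,u\big(p(t),p(\sigma(\theta))\big).$$
By (1) and the choice of the subchain, $\varphi-\beta\psi$ is within $C\tau$ of a constant, and its derivative is bounded by $C\tau$. Together with (4) and $|u(\theta,\mu)|\le\tau$, this gives
$$\beta^2\psi'(\sigma)\le C\tau,\qquad\big|\text{const}+\kappa\alpha F(\sigma)+\beta^2\psi(\sigma)\big|\le C\tau\qquad\text{on }G.\tag{5}$$

Let $t$ be the largest value of $\sigma$ on $G$. By skew-symmetry, $\sum_{\theta\in G}\mu(\theta)\psi(\sigma(\theta))=0$. So some value $t'\le t$ of $\sigma$ on $G$ has $\psi(t')\le0$. Since $F(t)\ge F(t')$, (5) shows that both $\psi(t)$ and $\psi'(t)$ are at most $C\tau/\beta^2$.

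For $0<\ell\le1$, inequality (3) and Taylor's formula now give
$$\eta\ell/10\le\psi(t+\ell)\le C\tau/\beta^2+C\ell^2.$$
Taking $\ell$ to be a small constant multiple of $\eta$ yields $\eta^4\le C\sqrt\epsilon$, with $C$ independent of $C_1$. This is false for large $C_1$. Every stable population therefore has a member in $E$, and (iv) completes the proof. □

**Remark 12** These instances are realized by MDPs of horizon one, with action $\theta$ and next state drawn from $\mathbf P_\theta$. In Theorems 4 and 6, the state space is finite. For the lower bound on a single policy, four terminal states suffice.

## 6 Examples

### 6.1 Finite rating scales

Suppose that each history receives one of $m$ totally ordered grades. The sign matrices of even order have Pfaffian $\pm1$, so the rank is $2\lfloor m/2\rfloor$. By Theorem 4, populations of fewer than $\lfloor m/2\rfloor$ policies need exponentially many rollouts. Populations of $m+1$ policies need a number polynomial in $d$ and $1/\epsilon$. The degree of this polynomial must grow with $m$, because chains of lotteries can be very long.

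**Proposition 13** *For all large $m$ and all $\eta\le m^{-C}$, the scale with $m$ grades has $H(\eta)\ge\eta^{-cm^{1/6}}$.*

The proof is in Appendix 9.2.

**Corollary 14** *For large $m$, the infimum of the exponents $e$ for which $Q_\infty(d,\epsilon)=O_m(d^2\epsilon^{-e})$ lies between $cm^{1/6}$ and $Cm$. No algorithm is polynomial in $d$, $m$ and $1/\epsilon$ jointly.*

*Proof* The upper bound follows from Theorems 3 and 4(b). For the other claims, insert Proposition 13 into Theorem 3, take $d=\lceil Cm\ln(1/\epsilon)\rceil$, and let $\epsilon\to0$. □

### 6.2 Medical treatment design

In the treatment problem studied by Busa-Fekete et al. (2014), survival is preferred to death, and survivors are compared by Pareto dominance in two real criteria. This order has arbitrarily long ladders, as does the usual order on real returns. Both are therefore of type (III). This statement concerns the worst case over all MDPs with these preferences.

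A regularity assumption makes mixtures tractable. Scale the criteria to $[0,1]$, and let $\mathcal P$ consist of the lotteries under which each criterion has density at most $b$ on the event of survival. Divide both axes into intervals of length at most $\eta/(4b)$. The resulting cells determine the comparison unless the two outcomes share an interval, which has probability at most $\eta/2$. Thus $u$ is within $\eta/2$ of a form of finite rank, and the packing bound in Theorem 4(b) gives
$$H(\eta)\le(1+4/\eta)^{\lceil4b/\eta\rceil^2+1}.$$
Algorithm 1 then stops after $O_{b,\epsilon}(d^2)$ rollouts.

### 6.3 Bradley–Terry comparisons

For a latent return $V$, the Bradley–Terry model has the kernel
$$A(x,y)=\frac{e^{V(x)}-e^{V(y)}}{e^{V(x)}+e^{V(y)}}.$$
By Schur's identity, its Pfaffian on $x_1,\dots,x_{2n}$ is $\prod_{i<j}A(x_i,x_j)$. This is nonzero whenever the returns are distinct. Hence four distinct returns already make a stable single policy exponentially hard to find. The difficulty comes from judging policies by their winning probabilities, since the value-based kernel of a bounded return is covered by Proposition 10.

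## 7 Related work

Randomized Condorcet winners are known as von Neumann winners in dueling bandits (Dudík et al. 2015), and they are the target of Nash learning from human feedback (Munos et al. 2024; Swamy et al. 2024). Wang et al. (2023) reduce their computation to other reinforcement learning problems. The guarantees in these works use convexity in the policy distribution or global learning procedures. Comparison-based methods for nonconvex objectives, such as that of El Bakkali et al. (2026), assume a latent objective on the parameters, which excludes cycles.

The closest hardness result is due to Anagnostides et al. (2025), who show that finding symmetric first-order equilibria of antisymmetric functions is PPAD-complete. Their quadratic payoffs encode a whole game, with no constant bound on the rank. In Theorem 4(a), the preference is fixed and known, and it may be a total order on four outcomes. The bound is also unconditional at constant accuracy. Bernasconi et al. (2026) prove an exponential query bound for a different problem, namely min-max stationarity without a symmetry requirement, at inverse polynomial accuracy.

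Hidden paths go back to Hirsch et al. (1989). Rubinstein (2016) adapted them to the Euclidean norm, and Fearnley et al. (2023) embedded them in gradient fields. Hiding successive directions by random vectors is standard in optimization lower bounds (Carmon et al. 2020). Lemma 11 builds on these ideas. Its property (iii) is what allows us to treat whole populations.

Algorithm 1 belongs to the family of double oracle methods (McMahan et al. 2003) and coevolutionary archives (Ficici and Pollack 2003). Its closest predecessor is the work of Assos et al. (2023). They use phases of multiplicative weights to produce threshold patterns, and they solve games of bounded threshold dimension with a global best-response oracle. Our upper bound adapts this idea to local challengers. Ladders also govern the validity of the minimax theorem (Hanneke et al. 2021; Holzman 2023), and Hazan and Koren (2016) give lower bounds for best-response oracles. Theorem 3 supplies a converse for each individual decision model.

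Balduzzi et al. (2019) and Czarnecki et al. (2020) relate cyclic structure to the need for populations in particular training schemes. Theorem 4 establishes such a need for all algorithms. Finally, the self-similar construction in Appendix 9.2 was suggested by work on vertical curves in the Heisenberg group (Antonelli and Young 2024).

## 8 Conclusion and future work

We have classified all partial orders by the worst-case complexity of preference-based direct policy search in smooth policy spaces. A locally unbeaten single policy can be found efficiently exactly for orders with at most three grades. A locally unbeaten population can be found with a number of rollouts polynomial in the dimension, at every fixed accuracy, exactly for orders with bounded ladders.

Several quantitative questions remain open. The smallest tractable population size lies between $r/2$ and $r+1$. The accuracy exponent for $m$ grades lies between $cm^{1/6}$ and $Cm$. The two sides of Theorem 3 evaluate the height at different powers of $\epsilon$, and we have not optimized the polynomial factors. It would also be useful to identify natural policy classes that exclude the hidden paths of Sect. 5.

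## 9 Appendix

### 9.1 Proof of Lemma 11

Write $\theta=(x,z)$.

**The curve.** Fix a smooth even function $B:\mathbb R\to[0,1]$ that vanishes outside $(-2,2)$ and has $B'>0$ on $(-2,0)$. Fix a smooth nondecreasing function $\lambda\le4$ with $\lambda(s)=s$ for $s\le3$, constant for $s\ge4$. Let $\delta=B(1/2)/18$.

Draw independent uniform unit vectors $v_0,v_4,v_5,\dots,v_{N+2}\in\mathbb R^{d-1}$. Condition on the event $\mathcal O$ that their pairwise inner products are at most $\delta$ in absolute value. Define
$$\gamma(s)=\lambda(s)v_0+\sum_{i=4}^{N+2}B(s-i)v_i,\qquad-2\le s\le N.$$
Then $\gamma(s)=sv_0$ for $s\le2$, $|\gamma|\le8$, and the first three derivatives of $\gamma$ are bounded by $C$.

For $s<t$, the difference $\gamma(t)-\gamma(s)$ involves at most nine of the vectors. Its norm is therefore at least half its largest coefficient. If $t\le3$, the coefficient of $v_0$ is $t-s$. Otherwise, take an integer $i\in[t+\frac12,t+\frac32]$. The coefficient of $v_i$ is at least $c\min\{t-s,1\}$. Thus
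$$|\gamma(t)-\gamma(s)|\ge c\min\{|t-s|,1\},\qquad|\gamma'|\ge c.\tag{6}$$

Let $\rho=\rho(x)$ be the distance to the curve, and let $\rho_0$ be a small absolute constant. If $\rho<2\rho_0$, the nearest parameter $s=s(x)$ is unique. Indeed, by (6), two minimizers differ by $O(\rho_0)$. Between them, the second derivative $|\gamma'|^2-\langle x-\gamma,\gamma''\rangle$ of $|x-\gamma|^2/2$ is positive.

Where $-2<s<N$, the implicit function theorem gives
$$\nabla s=\frac{\gamma'}{|\gamma'|^2-\langle x-\gamma,\gamma''\rangle},\qquad\nabla\rho^2=2(x-\gamma).$$
These vectors are orthogonal, $|\nabla s|\ge c$, and the first two derivatives of $s$ and $\rho^2$ are bounded by $C$.

**The functions.** Put $w(s)=(1-s^2)_+^2$, $b(\rho)=w(\rho/\rho_0)$, $\chi(z)=(z-\frac12)_+^2$, and
$$W(s,z)=4w(s)(1-z)+4\,\mathbb I\{s\ge0\}\,(1-w(s))\,(1-2z)_+^2.$$
Let $\zeta$ be a smooth cutoff that equals one for $s\le N-2$ and zero for $s\ge N-1$. Define
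$$f_0=z+\chi(z)\big(1-|x|^2/100\big),\qquad f=f_0+\zeta(s)\,b(\rho)\,W(s,z),$$
where the last term is zero for $\rho\ge\rho_0$. Within $\Theta$, let $E=\{\rho\le\rho_0,\ s\ge N-2\}$ and $K=K_+\cup K_-$, where
$$K_+=\{\rho\le\tfrac{\rho_0}2,\ -\tfrac12\le s\le N-2,\ z\le\tfrac1{64}\},$$
$$K_-=\{\rho\le\tfrac{\rho_0}2,\ \tfrac12\le s\le N-2,\ |z-\tfrac{15}{32}|\le\tfrac1{64}\}.$$

Let $a_\pm$ be products of smooth cutoffs of fixed widths in $\rho^2$, $s$ and $z$. Choose them equal to one near $K_\pm$ and supported in $\{\rho<\rho_0,\ -1<s<N-1\}$, with $z<1/8$ on the support of $a_+$ and $z>1/4$ on that of $a_-$. Set $a=a_++a_-$. Set $\sigma=s+1$ where $a_+>0$, $\sigma=-s$ where $a_->0$, and $\sigma=0$ elsewhere.

The functions $w,\chi,W$ have Lipschitz derivatives on the relevant ranges, and so does $b$ as a function of $\rho^2$. Property (i) follows.

**Property (ii).** Moving toward $(0,1)$ shows that
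$$\operatorname{gap}(\theta,\nabla f_0)\ge1-z+\chi(z)|x|^2/50,$$
which is at least $c$ when $|x|\ge\rho_0$. Consider the set
$$U=\{\rho\le\rho_0,\ |s|\le1\}\cup\{\rho\le\rho_0,\ 1\le s\le N-2,\ z\le\tfrac12\}.$$
Outside $U\cup E$, we have $\nabla f=\nabla f_0$, and $|x|\ge\rho_0$ by (6) and $\gamma(0)=0$. It remains to treat $U$.

On $U$, the function $f$ agrees to first order with
$$\Phi(s,\rho,z)=z+\chi(z)\big(1-(s^2+\rho^2)/100\big)+b(\rho)W(s,z).$$
Put $\Delta=|\Phi_\rho|+\max\{(1-z)\Phi_z,-z\Phi_z\}$. Since $|x|\le9$ on $U$ and $\nabla s\perp\nabla\rho^2$, every $y\in\mathbb R$ satisfies
$$\operatorname{gap}(\theta,\nabla f+y\nabla s)\ge c\big(|\Phi_s+y|+\Delta\big).\tag{7}$$

We determine the zeros of $|\Phi_s|+\Delta$. We have
$$\Phi_\rho=-\chi\rho/50+b'W,\qquad\Phi_s=-\chi s/50+bW_s,$$
where $W_s=4w'(s)(1-z)$ for $s\le0$, and $W_s=4w'(s)\big(1-z-(1-2z)_+^2\big)$ for $s\ge0$. Both terms of $\Phi_\rho$ are nonpositive. Both terms of $\Phi_s$ are zero or have the sign of $-s$. At a zero, all four terms must therefore vanish.

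- If $z>1/2$, then $\rho=s=0$. There $\Phi_z\le-2$, so $\Delta>0$.
- If $z\le1/2$ and $bW=0$, then $\Phi_z=1$, so $\Delta>0$.
- If $z\le1/2$ and $bW>0$, then $\rho=0$ and $W_s=0$. Hence $s=0$, or $0<s<1$ and $z=0$, or $s\ge1$. For $s=0$, we have $\Phi_z=-3$, which forces $z=0$. For $s\ge1$, we have $\Phi_z=1-16(1-2z)$, which forces $z\in\{0,15/32\}$.

Thus every zero has $\rho=0$, and either $z=0$ and $s\ge0$, or $z=15/32$ and $s\ge1$. These points lie in the interior of $K$ relative to $U$. The function $|\Phi_s|+\Delta$ is continuous, does not depend on $d$ or $N$, and does not depend on $s$ for $s\ge1$. By compactness, it is at least an absolute constant on $U\setminus K$. This proves (ii).

**Property (iii).** On $K$, we have $\Phi=z+bW$, $W\ge c$ and $|b'|\ge c\rho$. Hence $\rho\le C\Delta$. With $\Gamma(s,z)=z+W(s,z)$, it follows that
$$|\Phi-\Gamma|+|\Phi_z-\Gamma_z|\le C\Delta.$$

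On $K_+$, we have $b\ge9/16$ and $W_z\le-9/4$. Thus $\Phi_z\le-1/4$ and $z\le4\Delta$. This gives $|f-\Gamma(s,0)|\le C\Delta$ and $\Phi_s\ge-Cz\ge-C\Delta$. For $s\ge-1/2$, define
$$F(s+1)=\Gamma(s,0)=4w(\min\{s,0\}).$$
This is nondecreasing and at least $9/4$.

On $K_-$, we have $\Phi_s\le0$ and $|\Gamma_z|\le C\Delta$. For $s\ge1/2$, define
$$F(-s)=\min_{0\le z\le1/2}\Gamma(s,z).$$
Since $\Gamma$ is convex in $z$, we get $|f-F(-s)|\le C\Delta$. The minimum is nonincreasing in $s$ and at most $\Gamma(\frac12,\frac12)=13/8<9/4$. Hence $F$ is nondecreasing on its whole domain.

In both cases, the derivative of $\Phi$ with respect to $\sigma$ is at least $-C\Delta$, and $|f-F(\sigma)|\le C\Delta$. Property (iii) now follows from (7).

**Property (iv).** Fix the random bits of the algorithm, and consider the vectors without conditioning. Simulate the algorithm, answering its $t$-th query $(x_t,z_t)$ from the curve restricted to $[-2,5t]$. Use a default answer if the construction is not well defined there.

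The first $t-1$ answers involve only vectors of index at most $5t-4$. Therefore $x_t$ is independent of each $v_i$ with $i\ge5t-1$. For fixed $|x|\le11$, concentration on the sphere gives $\Pr(|\langle x,v_i\rangle|>\delta)\le2e^{-c'd}$ with an absolute constant $c'>0$. Except with probability $CN^2e^{-c'd}$, both $\mathcal O$ and
$$|\langle x_t,v_i\rangle|\le\delta\qquad(t\le T,\ i\ge5t-1)$$
hold. The exceptional probability is at most $1/8$ if the constant in $T\le e^{cd}$ is small enough.

On this event, let $s\ge5t-1$ and let $i$ be an integer nearest to $s$. Then
$$\langle\gamma(s)-x_t,v_i\rangle\ge B(1/2)-9\delta>2\rho_0.$$
So this part of the curve does not affect the germs at the $t$-th query. By induction, the simulated and true runs coincide, and no query lies in $E$. Conditioning on $\mathcal O$ raises the exceptional probability to at most $1/7$. □

### 9.2 Proof of Proposition 13

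Let $n$ be the largest integer with $m':=4D+2\le m$, where $D=100n^5$.

**A chain with constant margin.** A random choice gives unit vectors $v_\pi\in\mathbb R^D$, indexed by the binary strings of length less than $n$, with pairwise inner products at most $1/(4n^2)$ in absolute value. For $x\in\{0,1\}^n$, put
$$a_x=\sum_{i:\,x_i=1}v_{x_{<i}},\qquad b_x=\sum_{i:\,x_i=0}v_{x_{<i}},\qquad w_x=(a_x,b_x).$$
The sums $a_x$ and $b_y$ share one term if $x>y$ lexicographically, and none otherwise. Hence $|\langle a_x,b_y\rangle-\mathbb I\{x>y\}|\le1/4$. For the form
$$\omega\big((a,b),(a',b')\big)=\langle a,b'\rangle-\langle b,a'\rangle,$$
we obtain $\omega(w_x,w_y)\ge1/2$ whenever $x>y$. Also, $|w_x|\le n$.

**Iteration.** On the set $Z=\{(w,z):|w|\le2n,\ |z|\le1\}$, define
$$\Omega\big((w,z),(w',z')\big)=z-z'+\omega(w,w').$$
With $\lambda=1/(64n^2)$, the maps
$$S_x(w,z)=\big(w_x+\lambda w,\ \lambda^2z+\lambda\,\omega(w_x,w)\big)$$
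send $Z$ into itself. Expanding the definitions shows that, for $p,p'\in Z$,
$$\Omega(S_xp,S_xp')=\lambda^2\,\Omega(p,p'),\qquad\Omega(S_xp,S_yp')\ge\tfrac12-14\lambda n^2\ge\tfrac14\quad(x>y).$$
The $2^{nk}$ points $S_{x^1}\cdots S_{x^k}(0)$, in lexicographic order, therefore form a chain for $\Omega$ with margin at least $\lambda^{2k}/4$.

**Realization by lotteries.** Use $m'$ of the grades, and let $q_0$ be uniform on them. Split the interior grades into $D$ consecutive blocks of four. On block $l$, put $e_l=(1,-1,-1,1)$ and $e_l'=(1,-3,3,-1)$. Let $e_0$ be the multiple of $\delta_{m'}-\delta_1$ with $u(e_0,q_0)=1$. Then $u(e_l,e_l')=4$, and all other pairs among these vectors and $q_0$ are $u$-orthogonal.

With $\kappa=1/(8nm')$, the map
$$(a,b,z)\mapsto q_0+\kappa\sum_l(a_le_l+b_le_l')+4\kappa^2z\,e_0$$
sends $Z$ to lotteries and turns $u$ into $4\kappa^2\Omega$. Thus $H(\kappa^2\lambda^{2k})\ge2^{nk}$.

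For $\eta\le m^{-C}$, we can choose $k\ge c\ln(1/\eta)/\ln m$ with $\kappa^2\lambda^{2k}\ge\eta$. Since $n\ge cm^{1/5}$, the claim follows. □
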